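# Safe exploration of kernel expansions without a norm bound or a prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization (BO) certifies new experiments using a bound on a reproducing kernel Hilbert space (RKHS) norm, a Lipschitz constant, or a prior. We show that in dimension $n\ge2$ it is enough to know that the reward is close to a sum of $N$ Matérn kernel functions. The coefficients and centers may be arbitrary. This class has no common modulus of continuity, and we prove that no data can bound the RKHS norm on it. Nevertheless, a randomized algorithm is safe with probability $1-\delta$ for every member. It finds an $\varepsilon$-optimal reachable parameter at spatial resolution $\rho$ with polynomially many experiments in $N$. For large fixed $N$ and noise level $\sigma\ge\varepsilon$, the minimax number of experiments is $\sigma^2\varepsilon^{-2}\rho^{-n}\delta^{-1/(n-1)}$ up to logarithmic factors. In dimension one, with half-integer smoothness, safe exploration of this class is impossible.

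## 1 INTRODUCTION

Tuning a controller on hardware requires experiments whose outcomes are unknown, and one bad parameter can break the system. Safe BO therefore tests only parameters that earlier measurements certify as safe. Such a certificate is an extrapolation, so it needs information on how quickly the reward can change. SafeOpt (Sui et al., 2015) takes this information from an upper bound on the RKHS norm of the reward. In applications, this bound is rarely available (Fiedler et al., 2024).

Tokmak et al. (2025) proposed to learn the bound. They model the reward as a finite kernel expansion, draw random expansions that fit the data, and use a high quantile of their norms, either globally or on local cubes. Their guarantee requires the norms of the true reward and of the drawn functions to be independent and identically distributed. As they explain in their Section 6, this presupposes an oracle for the distribution that generated the reward. They also leave optimality open.

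The model in their Appendix E has two parts: a number of terms, and a distribution of coefficients and centers. We ask whether the first part alone is enough. There is good reason to expect that it is not. A few Matérn terms with nearly coinciding centers can form an arbitrarily narrow pit, which is essentially invisible until it is sampled.

**Contribution.** We prove that the number of terms is enough when $n\ge2$, and we determine the price.

- We give a frequentist algorithm that is safe and near-optimal for every reward close to an $N$-term Matérn expansion (Theorem 3). It uses no norm bound, Lipschitz constant, coefficient bound, separation condition, or prior.
- We prove a lower bound that matches its dependence on accuracy, resolution, and failure probability up to logarithms (Theorem 4). The cost of safety grows like $\delta^{-1/(n-1)}$, whereas it is polylogarithmic in $1/\delta$ under a norm bound.
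- We show that dimension one is impossible for half-integer smoothness (Theorem 5), and that the RKHS norm itself cannot be over-estimated on any fixed cube (Theorem 6).

The main step is to show that pits are the only obstruction. Away from its centers, an expansion behaves like a polynomial of degree about $N^3$, however strongly its terms cancel (Theorem 1). When $n\ge2$, a thin, randomly placed network of paths misses all centers with high probability.

## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting.** We maximize an unknown measurable reward $f$ on $\mathcal A=[0,1]^n$. Experiment $t$ at parameter $a_t$ returns $y_t=f(a_t)+\eta_t$, and it is *safe* if $f(a_t)\ge h$. The reward is fixed before the algorithm draws its random numbers. We are given a set $S_0\subseteq\mathcal A$ on which $f\ge h$ and which contains a cube $a_0+[-\rho,\rho]^n$.

**Kernel expansions.** We use the Matérn kernel with any smoothness $\nu>0$ and scale $\lambda>0$,
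$$k(a,x)=\kappa(\lambda|a-x|),\qquad \kappa(r)=r^\nu K_\nu(r),$$
where $K_\nu$ is the modified Bessel function. We write $\|\cdot\|_k$ for the RKHS norm and $\|\cdot\|_E$ for the supremum norm on a set $E$. Constants $c,C>0$ depend only on $(\nu,\lambda,n)$ and may change between occurrences. Define
$$\Sigma_N=\Big\{\sum_{s=1}^N\alpha_sk(\cdot,x_s):\alpha_s\in\mathbb R,\ x_s\in\mathcal A\Big\},$$
$$\mathcal F_{N,\varepsilon}=\{f:\|f-g\|_{\mathcal A}\le\varepsilon/20\text{ for some }g\in\Sigma_N\}.$$

**Safe exploration.** Arbitrarily narrow peaks and passages cannot be found with a fixed budget, so we measure optimality at resolution $\rho$. For $a\in[\rho,1-\rho]^n$, let
$$f_\rho(a)=\inf\{f(a'):|a'-a|_\infty\le\rho\}.$$
We call $a$ *reachable* if a continuous path in $[\rho,1-\rho]^n$ on which $f_\rho\ge h+\varepsilon$ joins it to $a_0$. Let $f^\star_{\varepsilon,\rho}$ be the supremum of $f_\rho$ over reachable parameters, or $-\infty$ if there are none. A run *succeeds* if all its experiments are safe and it returns a sampled parameter $\hat a$ with
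$$f(\hat a)\ge f^\star_{\varepsilon,\rho}-\varepsilon.$$

## 3 SAFE BO WITHOUT A NORM BOUND

Algorithm 1 samples on a *scaffold* $\mathcal D$, which consists of thin tubes of lattice points along the lines of a randomly shifted grid. It certifies a new point from the $m$ preceding lattice points on a line. To *measure* $a$ means to run $M$ experiments at $a$ and store their mean $\hat y(a)$. The input $\bar f\ge\varepsilon$ is a guess of $\|f\|_{\mathcal A}$. A wrong guess can stop progress, but it does not affect the safety guarantee.

> **Algorithm 1.** Safe BO on a random scaffold ($n\ge2$).
>
> **Require:** $k,N,\varepsilon,\rho,\delta,\sigma,h,S_0,\bar f$
>
> 1. Draw the scaffold $\mathcal D$ in (3).
> 2. Set $S\leftarrow\mathcal D\cap S_0$ and measure every $a\in S$.
> 3. **While** there are $a\in\mathcal D\setminus S$ and $e\in\{\pm e_1,\dots,\pm e_n\}$ with $a-jue\in S$ for $j=1,\dots,m$ and $\min Q(a,e)\ge h$, measure $a$ and add it to $S$.
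> 4. **Return** $\hat a\in\arg\max_{a\in S}\hat y(a)$.

Section 3.1 constructs the scaffold and the intervals $Q$, Section 3.2 gives the guarantees, and Section 3.3 gives the lower bounds.

### 3.1 Local over-estimation

The algorithm rests on the following deterministic inequality.

**Theorem 1 (Polynomial behavior away from the centers).** *There is $C_*=C_*(\nu,\lambda,n)$ with the following property. For $N\ge1$ and $b\in(0,1]$, set*
$$Z=\big\lceil C_*N\big(N^2+\log(1/b)\big)\big\rceil.\tag{1}$$
*Let $g\in\Sigma_N$. Let $I\subseteq\mathcal A$ be a segment of length at most $b/20$ whose midpoint has distance at least $b$ from every center of $g$. Then, for every integer $D\ge0$, some polynomial $p$ of degree at most $D$ on $I$ satisfies*
$$\|g-p\|_I\le3^{7Z-D}\|g\|_I.$$

*Proof (Idea).* We pair each kernel term with a second solution of its Bessel equation. Every resulting Wronskian then involves at most one transcendental kernel term. A complex Rolle theorem shows that $g$ takes each value at most $Z$ times on a complex disc around $I$, which limits its growth. See Appendix A.1. ∎

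The error is relative to $\|g\|_I$, which data can estimate. Analyticity alone gives an error relative to $\sum_s|\alpha_s|$ or $\|g\|_k$, and these can be arbitrarily much larger.

One consequence is a bound on the local RKHS norms used by Tokmak et al. (2025). The local norm $\|g|_{\mathcal A_c}\|_k$ is the smallest RKHS norm of an extension of $g|_{\mathcal A_c}$.

**Corollary 1 (Local RKHS norm over-estimation).** *Let $\mathcal A_c\subseteq\mathcal A$ be a cube of side $\Delta\le b/20$ at distance at least $b$ from the centers of $g\in\Sigma_N$. There is a grid $X\subset\mathcal A_c$ of at most $CZ^{2n}$ points, independent of $g$, such that*
$$\|g|_{\mathcal A_c}\|_k\le CZ^{2\lceil\nu+n/2\rceil}\Delta^{-\nu}\|g\|_X.$$

The proof is in Appendix A.2. Since the centers are unknown, we avoid them by randomization.

**Random scaffold.** Set $b=\frac\rho5\big(\frac{\delta}{2nN}\big)^{1/(n-1)}$, take $Z$ from (1), and define
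$$\theta=\frac{\varepsilon}{48\bar f},\quad D=7Z+\lceil\log_3(1/\theta)\rceil,\quad m=4D^2,\quad K=\Big\lceil\frac{20m\rho}b\Big\rceil,\quad u=\frac\rho K.\tag{2}$$
Then $mu\le b/20\le\rho/100$. With $U$ uniform on $[0,\rho)^n$, let
$$\mathcal D=\mathcal A\cap\{U+uj:\ j\in\mathbb Z^n,\ (j_i\bmod K)<m\text{ for at least }n-1\text{ indices }i\}.\tag{3}$$
This set has at most $L=\lceil n(2/u)(2m/\rho)^{n-1}\rceil$ points. We choose
$$M=1+\lfloor800\,\sigma^2\varepsilon^{-2}\log(4L/\delta)\rfloor.$$

**Confidence intervals.** Let $t_j=1-2j/m$ for $j=1,\dots,m$. One linear program, which is feasible by Lemma 3, gives weights with
$$\sum_{j=1}^m|w_j|\le2,\qquad p(1)=\sum_{j=1}^mw_jp(t_j)\quad\text{whenever }\deg p\le D.\tag{4}$$
The local over-estimate and the confidence interval are
$$B(a,e)=3\Big(\max_{1\le j\le m}|\hat y(a-jue)|+\frac\varepsilon{10}\Big),$$
$$Q(a,e)=\sum_{j=1}^mw_j\hat y(a-jue)\ \pm\ \Big(\frac\varepsilon4+3\theta B(a,e)\Big).\tag{5}$$
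No coefficients or centers are ever fitted.

### 3.2 Theoretical analysis

**Assumption 1.** Given the past and the algorithm's random numbers, each $\eta_t$ is centered and $\sigma$-sub-Gaussian.

**Assumption 2.** We have $n\ge2$ and $f\in\mathcal F_{N,\varepsilon}$.

**Theorem 2 (Confidence intervals).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Every stored mean satisfies $|\hat y(a)-f(a)|\le\varepsilon/20$. Moreover, $f(a)\in Q(a,e)$ whenever $a\in\mathcal D$ and the points $a-jue$, $1\le j\le m$, have been measured.*

*Proof (Idea).* The scaffold keeps distance $2b$ from all centers with probability at least $1-\delta/2$. On that event, Theorem 1 applies to every segment that the algorithm can use. See Appendix A.2. ∎

The next theorem is our main result.

**Theorem 3 (Safety and optimality).** *Under Assumptions 1 and 2, Algorithm 1 stops after*
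$$T\le CN^{6n+\frac1{n-1}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\rho^{-n}\,\delta^{-\frac1{n-1}}\,\log^{2n+1}\frac{N\bar f}{\varepsilon\rho\delta}$$
*experiments. With probability at least $1-\delta$, both of the following hold.*

1. *Every experiment is safe, whatever the value of $\|f\|_{\mathcal A}$.*
2. *If $\|f\|_{\mathcal A}\le\bar f$, then $f(\hat a)\ge f^\star_{\varepsilon,\rho}-\varepsilon$.*

*Proof (Idea).* Safety follows from Theorem 2. A fully measured block of $m^n$ lattice points certifies its next face wherever the margin is at least $\varepsilon$. The block can therefore slide along the scaffold to every reachable region. See Appendix A.3. ∎

**Corollary 2 (Convergence).** *Let $n\ge2$, $f\in\Sigma_N$, and $f(a_0)>h$. Under Assumption 1, run Algorithm 1 for $j=1,2,\dots$ with $(\varepsilon,\rho,\delta,\bar f)$ replaced by $(2^{-j},2^{-j}\rho,2^{-j}\delta,2^j)$. With probability at least $1-\delta$, all experiments are safe, and $\liminf_jf(\hat a_j)$ is at least the supremum of $f$ over the component of $\{f>h\}$ containing $a_0$.*

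**Corollary 3 (Other kernels).** *Let $k$ be any kernel on $\mathbb R^n$ that is real analytic off the diagonal. With suitable finite values of $Z$ and $K$, statements 1 and 2 of Theorem 3 still hold, and the number of experiments is bounded uniformly in $f$.*

Both are proved in Appendix A.3. Corollary 3 includes the squared-exponential, rational quadratic, and powered exponential kernels, but it gives no explicit rate.

**Remark 1.** At any fixed accuracy, a norm bound implies Assumption 2 for $n\ge2$. Indeed, interpolation on a grid places every $f$ with $\|f\|_k\le B_0$ in $\mathcal F_{N,\varepsilon}$ for some $N\le C(1+B_0/\varepsilon)^{n/\nu}$ (Wendland, 2005, Chapter 11). The converse fails by Lemma 4. Some bound on $N$ is necessary, because every continuous function lies in some $\mathcal F_{N,\varepsilon}$, including functions that drop below $h$ arbitrarily close to $S_0$.

### 3.3 Lower bounds

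In this subsection, the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and algorithms may be adaptive and randomized. Let $N_0=2\lceil\nu\rceil+2n+1$.

**Theorem 4 (The price of not knowing the norm).** *Let $n\ge2$. There are constants $H,c>0$ such that the following holds for $N\ge2N_0$, $\varepsilon>0$, and $\delta,\rho\le c$. Set $h=-H\varepsilon$, and let $S_0=[0,1/4]^n$ with center $a_0$. Consider an algorithm that uses at most $T$ experiments. Suppose it succeeds with probability at least $1-\delta$ for every $f\in\mathcal F_{N,\varepsilon}$ that is safe on $S_0$ and has $\|f\|_{\mathcal A}\le\varepsilon/c$. Then*
$$T\ge\frac c{\log(1/\delta)}\,\frac{\sigma^2}{\varepsilon^2}\,\rho^{-n}\,\delta^{-\frac1{n-1}}.$$
*If success is required only for those $f$ that lie in $\Sigma_N$, the bound holds without the factor $\rho^{-n}$.*

*Proof (Idea).* We hide pits at all locations and scales. Long steps land on undetected pits too often, and each short step costs about $\sigma^2/\varepsilon^2$ experiments. Summing over scales shows that the typical step has length $O(\rho\delta^{1/(n-1)})$. See Appendix A.4. ∎

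For fixed $N\ge2N_0$ and $\varepsilon\le\sigma$, Theorems 3 and 4 match up to logarithmic factors. The exponent of $\delta$ diverges at $n=1$, where expansions can also form cliffs.

**Theorem 5 (Dimension one).** *Let $n=1$, $\nu\in\{\frac12,\frac32,\dots\}$, $N\ge2\nu+1$, and $S_0=[0,s]$ with $s<1$. Suppose an algorithm is safe with probability at least $1-\delta$ for every $f\in\Sigma_N$ that is safe on $S_0$. Then, for every such $f\in\Sigma_{N-2\nu-1}$, the probability that it ever leaves $S_0$ is at most $\delta$.*

**Theorem 6 (No over-estimation on a fixed cube).** *Fix $N\ge N_0$ and a cube $\mathcal A_c\subseteq\mathcal A$, possibly $\mathcal A$ itself. Suppose a procedure stops almost surely and returns $\hat B\in[0,\infty]$ with $\mathbb P_f(\hat B\ge\|f|_{\mathcal A_c}\|_k)\ge1-\delta$ for all $f\in\Sigma_N$. Then $\mathbb P_f(\hat B=\infty)\ge1-\delta$ for all $f\in\Sigma_{N-N_0}$.*

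Appendix A.5 proves both. Theorem 6 shows that a better estimator of the global norm could not have yielded Theorem 3.

## 4 RELATED WORK

Fiedler et al. (2024) replace the norm bound of SafeOpt by a Lipschitz constant and a noise bound. Berkenkamp et al. (2019) adapt to unknown hyperparameters without safety constraints. Tokmak et al. (2024, 2025) over-estimate the norm from random functions, and Tokmak et al. (2026) build confidence tubes directly from such functions. These guarantees depend on a relation between the reward and the sampling distribution. Wenzel et al. (2026) treat a fixed function and extrapolate the norms of its interpolants. They assume safe, noise-free access to the domain, and their theory is asymptotic. To our knowledge, Theorem 3 is the first finite-sample safety and optimality guarantee for all finite Matérn expansions of a given length. Theorem 6 is an instance of the one-sided inference phenomenon of Donoho (1988).

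For exponential sums, extrapolation bounds that depend only on the number of terms go back to Turán. Chen and Price (2019) use a linear recurrence similar in spirit to (4), and Zhang (2026) obtains the sharp exponent for sparse Fourier sums. Those arguments use the shift invariance of spans of exponentials, which spans of Matérn translates lack.

Our proof of Theorem 1 builds on classical tools. Counting zeros through Wronskians is due to Voorhoeve and van der Poorten (1975); see also Koiran et al. (2015). The closest recent result is by Binyamini et al. (2026), who bound the real zeros of sums of radicals of polynomials. We need complex zeros of sums of Bessel functions. For these, we use the index of Voorhoeve (1976), developed by Khovanskii and Yakovenko (1996), and a monodromy argument in the style of Ilyashenko and Yakovenko (1995). The passage from valence to growth bounds is also classical (Roytwarf and Yomdin, 1997). Randomly shifted grids are a standard device in geometric algorithms (Arora, 1998).

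## 5 LIMITATIONS

Our results are theoretical, and we report no experiments. We have not evaluated $C_*$, and the factor $N^{6n}$ makes Algorithm 1 unsuitable for hardware in its present form. The dependence on $N$ is polynomial only in fixed dimension, and we do not claim that it is optimal. The number $N$ remains a modeling assumption. Theorem 4 shows that the polynomial dependence on $1/\delta$ cannot be removed under this assumption. For exact expansions, we do not determine the joint dependence on $\rho$ and $\delta$. Theorem 5 covers only half-integer smoothness.

## 6 CONCLUSIONS

In dimension at least two, the number of terms in a Matérn expansion can replace both the RKHS norm bound and the sampling oracle in safe BO. The global norm cannot be certified from data, but local bounds along a random scaffold can, and they suffice for safety and optimality. The cost in the failure probability is $\delta^{-1/(n-1)}$ up to logarithms. The optimal dependence on $N$ remains open.

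# Appendix

## A PROOFS

### A.1 Proof of Theorem 1

**The Voorhoeve index.** Fix a circle $\Gamma=\{|t|=\varrho\}$. If $F$ is holomorphic and zero-free near $\Gamma$, let $V(F)$ be the total variation of $\arg F$ along $\Gamma$, divided by $2\pi$. We use three facts.

- **(V1)** We have $V(F_1F_2)\le V(F_1)+V(F_2)$ and $V(F)\le\varrho\max_\Gamma|F'/F|$. Also $V(F^\gamma)=|\gamma|V(F)$ for real $\gamma$.
- **(V2)** If $F$ is holomorphic on the closed disc, it has at most $V(F)$ zeros there.
- **(V3)** If $F'$ is also zero-free on $\Gamma$, then $V(F)\le V(F')+1$.

The first is immediate, and the second is the argument principle. For the third, put $y(s)=F(\varrho e^{is})$. The variation of $\arg y$ is the integral over $\phi\in[0,\pi)$ of the number of zeros of $\operatorname{Im}(e^{-i\phi}y)$. By Rolle's theorem, it is at most the variation of $\arg y'$, which is at most $2\pi(V(F')+1)$. Applying (V3) to linear factors shows that a polynomial of degree $d$ has index at most $d$.

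**Bessel functions.** Let $\Phi(z)=z^{\nu/2}K_\nu(\sqrt z)$ and $\Psi(z)=z^{\nu/2}I_\nu(\sqrt z)$. A dot denotes $z\,\frac{d}{dz}$. Bessel's equation and the Wronskian formula (DLMF 10.25.1, 10.28.2) give
$$\ddot y=\nu\dot y+zy/4\quad(y=\Phi,\Psi),\qquad \Phi\dot\Psi-\dot\Phi\Psi=z^\nu/2.\tag{6}$$
When $z$ winds twice around zero, $\Phi$ continues to
$$\Phi+\beta\Psi,\qquad\beta=-2\pi i\,e^{2\pi i\nu}\cos\pi\nu\tag{7}$$
(DLMF §10.34). Since $\nu>0$, we have $|\Phi|+|\dot\Phi|\le Ce^{C\sqrt{|z|}}$ on any fixed bounded range of $\arg z$. We first bound the index of a single kernel term with polynomial coefficients.

**Lemma 1.** *Let $\tau\notin\mathbb R$, $q(t)=(t-\tau)(t-\bar\tau)$, $\mu>0$, and $z=\mu^2q(t)$. For polynomials $P_1,P_2$ of degree at most $d$, let $F=P_1\Phi(z)+P_2\dot\Phi(z)$, with the principal branch at $t=0$. If $\varrho\le|\tau|/3$ and $F$ has no zero on $\Gamma$, then*
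$$V(F)\le CX,\qquad X=1+d+\mu|\tau|+\log^+\frac1{\mu|\tau|}.$$

*Proof.* Rescale and reflect $t$ so that $|\tau|=1$ and $\operatorname{Re}\tau\le0$. This replaces $\mu$ by $\mu|\tau|$.

*Case I: $\nu$ is a half-integer.* With $r=\sqrt q$, we have $F=e^{-\mu r}P(t,r)$ for a polynomial $P$ of total degree at most $d'=d+\nu+\frac12$. Put $\xi=r+(t-\operatorname{Re}\tau)$. Then
$$\xi\cdot\big(r-(t-\operatorname{Re}\tau)\big)=(\operatorname{Im}\tau)^2\ne0,\qquad\xi'=\xi/r.$$
Thus $t$ and $r$ are linear combinations of $1,\xi,\xi^{-1}$. Hence $P(t,r)$ is a constant times $\xi^{-d'}$ times at most $2d'$ factors $\xi-\xi_i$.

On $\Gamma$, we have $|r|\ge2/3$ and $|r'|\le2$. So $V(\xi)\le1$, $V(r)\le1$, and $V(e^{-\mu r})\le\mu$. By (V3), $V(\xi-\xi_i)\le3$. Therefore $V(F)\le\mu+7d'$.

*Case II: $\nu$ is not a half-integer.* Now $\beta\ne0$. Normalize so that the maximum of $|P_1|$ and $|P_2|$ over $|t-2|\le1/4$ is one. Then $|P_1|,|P_2|\le20^d$ on $|t-2|\le5$.

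Continue $F$ from $0$ to $2$ along the real axis, and then once around $|t|=2$. This path has distance at least one from $\tau$ and $\bar\tau$. On every disc of radius $3/4$ centered on the path, the continuation is therefore bounded by $e^{C_1X}$ for a constant $C_1$.

During the loop, $z$ winds twice around zero. By (7), the two branches at $t=2$ are
$$F=P_1\Phi+P_2\dot\Phi,\qquad\hat F=F+\beta(P_1\Psi+P_2\dot\Psi).$$
By (6), this linear system for $(P_1,P_2)$ has determinant $\beta z^\nu/2$. Its modulus is at least $c\mu^{2\nu}$ on $|t-2|\le1/4$. Cramer's rule shows that one of the two branches has maximum at least $e^{-CX}$ on this disc.

Choose a bounded number of points along the path, spaced at most $1/4$ apart, starting at $0$ and including both visits to $2$. Let $\mathsf M_i(s)$ be the maximum modulus of the continuation on the disc of radius $s$ around the $i$th point. Set $E_i=C_1X-\log\mathsf M_i(1/4)\ge0$. Since $\mathsf M_{i+1}(1/4)\le\mathsf M_i(1/2)$, Hadamard's three-circle theorem gives
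$$E_{i+1}\ge\frac{\log(3/2)}{\log3}E_i.$$
Some $E_i$ is at most $CX$, so $E_0\le CX$. Consequently,
$$\mathsf M_0(3/4)\le e^{CX}\mathsf M_0(1/4).$$

Let $t_*$ attain $\mathsf M_0(1/4)$. Apply Jensen's formula after a Möbius map of $|t|<3/4$ that sends $t_*$ to $0$. It shows that $F$ has $\ell\le CX$ zeros in $|t|\le1/2$. Let $\Pi$ be the monic polynomial with these zeros, and write $F=\Pi e^\omega$ on that disc.

We have $|\Pi|\ge4^{-\ell}$ on $|t|=3/4$ and $|\Pi(t_*)|\le1$. The maximum principle gives $\operatorname{Re}\omega\le\operatorname{Re}\omega(t_*)+CX$ on $|t|\le1/2$. Harnack's inequality and the gradient estimate for positive harmonic functions give $|\omega'|\le CX$ on $|t|\le1/3$. By (V1), $V(F)\le\ell+CX\le CX$. ∎

**Lemma 2 (Valence).** *Let $a\in\mathcal A$ have distance at least $b$ from the centers of $g\in\Sigma_N$, and let $|v|=1$. Then $G(t)=g(a+tv)$ extends holomorphically to $|t|<b$. If $G$ is not constant, it takes each value at most $Z$ times in $|t|<b/4$, counted with multiplicity.*

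*Proof.* Write $|a+tv-x_s|^2=q_s(t)=(t-\tau_s)(t-\bar\tau_s)$ for real $t$. Here $|\tau_s|=|a-x_s|\in[b,\sqrt n]$. Thus $G=\sum_s\alpha_s\Phi(\lambda^2q_s)$ is holomorphic on $|t|<b$.

By Hurwitz's theorem, it suffices to bound the zeros after an arbitrarily small perturbation. We rotate each $\tau_s$ slightly to make it non-real, and we replace $\lambda$ by distinct $\lambda_s\in[\lambda,2\lambda]$. With $z_s=\lambda_s^2q_s$ and $J=2N+1$, define
$$\varphi_1=1,\qquad\varphi_{2s}=\Phi(z_s),\qquad\varphi_{2s+1}=\Psi(z_s)\qquad(s=1,\dots,N).$$
These functions are analytic on $\mathbb R$ and have distinct exponential growth rates $0,-\lambda_s,\lambda_s$ at $+\infty$. They are therefore linearly independent. Hence no Wronskian $W_j=W(\varphi_1,\dots,\varphi_j)$ vanishes identically. Set $W_0=1$.

*Structure of the Wronskians.* We have $\frac d{dt}y(z_s)=\frac{q_s'}{q_s}\dot y(z_s)$. Induction using (6) gives
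$$\frac{d^i}{dt^i}y(z_s)=q_s^{-i}\big(P_{s,i}\,y(z_s)+\tilde P_{s,i}\,\dot y(z_s)\big),$$
where the polynomials have degree at most $3i$ and are the same for $y=\Phi$ and $y=\Psi$. The two columns of the Wronskian matrix that belong to $s$ are thus
$$q_s^{-J}(\mathbf p_s\Phi+\tilde{\mathbf p}_s\dot\Phi),\qquad q_s^{-J}(\mathbf p_s\Psi+\tilde{\mathbf p}_s\dot\Psi),$$
with polynomial vectors of degree at most $3J$. By (6), their exterior product is
$$\tfrac12q_s^{-2J}z_s^\nu\ \mathbf p_s\wedge\tilde{\mathbf p}_s.$$

Each $W_j$ has at most one unpaired Bessel column. It is therefore a product $\prod_sq_s^{\gamma_s}$, with real $|\gamma_s|\le2J+\nu$, times one further factor. That factor is a polynomial of degree at most $3J^2$ or a function as in Lemma 1 with $d=3J^2$. On any circle of radius $\varrho\le b/3$ that avoids the zeros of $W_j$, we obtain
$$V(W_j)\le C\big(N^2+\log(1/b)\big).\tag{8}$$

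*Counting zeros.* Fix $\zeta\in\mathbb C$. Put $G_0=G-\zeta$ and $G_j=W(\varphi_1,\dots,\varphi_j,G_0)$. Jacobi's identity for Wronskians states that
$$(G_{j-1}/W_j)'=W_{j-1}G_j/W_j^2.$$
Let $j_*\le J$ be the first index with $G_{j_*}\equiv0$. Then $G_{j_*-1}$ is a nonzero constant multiple of $W_{j_*}$.

Choose $\varrho\in(b/4,b/3)$ so that $\Gamma$ avoids the zeros of all $W_j$ and of $G_0,\dots,G_{j_*-1}$. For $j<j_*$, (V1) and (V3) give
$$V(G_{j-1})\le V(G_j)+1+V(W_{j-1})+3V(W_j).$$
Hence $V(G_0)\le J+4\sum_jV(W_j)$. By (8), this is at most $Z$ when $C_*$ is large enough. Now apply (V2). ∎

*Proof of Theorem 1.* Parametrize $I$ by $[-1,1]$, and let $G$ be the holomorphic extension of $g|_I$. We may assume that $G$ is not constant. By Lemma 2, it takes each value at most $Z$ times in $|t|<10$. Normalize $\max_{|t|\le1}|G|=1$.

By Jensen's formula, the mean of $\log|G-e^{i\phi}|$ over $|t|=10$ exceeds its mean over $|t|=1$ by at most $Z\log10$. The average of $\log|\zeta-e^{i\phi}|$ over $\phi$ is $\log^+|\zeta|$. Averaging therefore shows that the mean of $\log^+|G|$ over $|t|=10$ is at most $Z\log10$. The Poisson inequality gives
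$$\max_{|t|\le5}|G|\le10^{3Z}\max_{|t|\le1}|G|.$$

Let $\mathsf m(s)$ be the maximum of $|G|$ on the filled ellipse $\{(w+w^{-1})/2:1\le|w|\le s\}$. For $s=3$, this ellipse contains the unit disc. For $s=9$, it lies in $|t|\le5$. The three-circle theorem in $w$ gives
$$\mathsf m(3)^2\le\mathsf m(1)\,\mathsf m(9)\le10^{3Z}\,\mathsf m(1)\,\mathsf m(3).$$
Thus $\mathsf m(3)\le10^{3Z}\|g\|_I\le3^{7Z}\|g\|_I$. Bernstein's theorem (Trefethen, 2013, Theorem 8.2) bounds the error of the degree-$D$ Chebyshev truncation by $2\mathsf m(s)s^{-D}/(s-1)$. Take $s=3$. ∎

### A.2 Proofs of Corollary 1 and Theorem 2

**Lemma 3.** *Let $m=4D^2$ and $t_j=1-2j/m$. Weights satisfying (4) exist. If $3^{7Z-D}\le\theta\le1/9$, and $g$ and $I\cong[-1,1]$ are as in Theorem 1, then*
$$\|g\|_I\le3\max_{1\le j\le m}|g(t_j)|,\qquad\Big|g(1)-\sum_jw_jg(t_j)\Big|\le3\theta\|g\|_I.$$

*Proof.* Every point of $[-1,1]$ lies within $2/m$ of a node. Markov's inequality $\|p'\|_I\le D^2\|p\|_I$ therefore gives $\|p\|_I\le2\max_j|p(t_j)|$ for $\deg p\le D$. The Hahn–Banach theorem yields (4).

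For the polynomial $p$ of Theorem 1,
$$\|g\|_I\le\theta\|g\|_I+2\max_j|p(t_j)|\le3\theta\|g\|_I+2\max_j|g(t_j)|.$$
This proves the first inequality. For the second, replace $g$ by $g-p$ using (4). ∎

*Proof of Corollary 1.* Apply Lemma 3 with $D=7Z+2$ in one coordinate after another. On the resulting product grid $X$, we get $\|g\|_{\mathcal A_c}\le3^n\|g\|_X$.

On a segment $I\subset\mathcal A_c$ of length $\Delta/2$, write $g=p_{7Z}+\sum_{D\ge7Z}(p_{D+1}-p_D)$ with the polynomials of Theorem 1. Let $s=\lceil\nu+n/2\rceil$. Applying Markov's inequality repeatedly to each term gives
$$\|g^{(j)}\|_I\le C(Z^2/\Delta)^j\|g\|_{\mathcal A_c}\qquad(j\le s).$$

From every point of the cube, such segments are available in a full orthant of directions. A homogeneous polynomial of degree $j$ that is bounded on the unit vectors of an orthant has bounded coefficients. Hence the same bound holds for all partial derivatives of order $j$.

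After rescaling $\mathcal A_c$ to the unit cube, $g$ thus has an extension with $H^s(\mathbb R^n)$ norm at most $CZ^{2s}\|g\|_{\mathcal A_c}$. The Matérn RKHS on $\mathbb R^n$ is $H^{\nu+n/2}$ with an equivalent norm. Undoing the rescaling multiplies that norm by at most $C\Delta^{-\nu}$. ∎

*Proof of Theorem 2.* Fix $g\in\Sigma_N$ with $\|f-g\|_{\mathcal A}\le\varepsilon/20$. Suppose a center $x_s$ is within distance $2b$ of $\mathcal D$. Then $n-1$ coordinates of $x_s-U$ lie, modulo $\rho$, in a fixed interval of length $4b+mu\le5b$. The probability that this happens for some center is at most
$$nN(5b/\rho)^{n-1}=\delta/2.$$

The $i$th measurement uses the experiments $(i-1)M+1,\dots,iM$. By Assumption 1, its error exceeds $\varepsilon/20$ with probability at most $2\exp(-M\varepsilon^2/(800\sigma^2))\le\delta/(2L)$. There are at most $L$ measurements.

Outside these two events, consider $(a,e)$ as in the theorem. The segment $I$ from $a-mue$ to $a$ satisfies the hypotheses of Theorem 1. At its measured nodes, $|\hat y-g|\le\varepsilon/10$. Lemma 3 gives $\|g\|_I\le B(a,e)$ and
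$$\Big|f(a)-\sum_jw_j\hat y(a-jue)\Big|\le\frac\varepsilon{20}+\frac{2\varepsilon}{10}+3\theta B(a,e).$$
The right side is the half-width in (5). ∎

### A.3 Proofs of Theorem 3 and Corollaries 2 and 3

*Proof of Theorem 3.* **Number of experiments.** We have $T\le LM$ and $1/u\le40m/b$. Thus
$$L\le Cm^n\rho^{-n}(N/\delta)^{1/(n-1)}.$$
With $\Lambda=\log\frac{N\bar f}{\varepsilon\rho\delta}$, (1) and (2) give $m\le CN^6\Lambda^2$ and $\log(4L/\delta)\le C\Lambda$. The bound on $T$ follows.

For the rest of the proof, we work on the event of Theorem 2.

**Safety.** Each measured point lies in $S_0$ or satisfies $f(a)\ge\min Q(a,e)\ge h$.

**Optimality.** If $\|f\|_{\mathcal A}\le\bar f$, then $B(a,e)\le3(\bar f+3\varepsilon/20)\le4\bar f$. Every interval (5) then has total width at most $\varepsilon$. The final set $S$ therefore has the following closure property: it contains every $a\in\mathcal D$ with $f(a)\ge h+\varepsilon$ whose $m$ predecessors in some direction lie in $S$.

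Call the points of $U+\rho\mathbb Z^n$ *vertices*. For $v\in U+u\mathbb Z^n$, define the block
$$\mathcal B(v)=v+u\{0,\dots,m-1\}^n.$$
Take a path showing that a parameter $a$ is reachable. For $x$ on this path, let $\mathcal V(x)$ be the set of vertices in $x+[-\rho/2,\rho/2]^n$. It is nonempty and is connected by grid edges inside that cube.

If $v$ is a lattice point on one of these edges, then $\mathcal B(v)\subset x+[-\rho,\rho]^n$. Hence $\mathcal B(v)\subset\mathcal D$, and $f\ge h+\varepsilon$ on it. When a block moves by one lattice step, each new point has its $m$ predecessors in the old block. By the closure property, if $\mathcal B(v)\subset S$ for one $v\in\mathcal V(x)$, this holds for all $v\in\mathcal V(x)$.

For $x'$ near $x$, we have $\mathcal V(x')\subseteq\mathcal V(x)$. The truth of this statement is therefore locally constant along the path. It holds at $a_0$, where the blocks lie in $S_0$, so it holds at $a$.

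Thus $S$ contains a vertex $v$ with $f(v)\ge f_\rho(a)$. It follows that $f(\hat a)\ge f_\rho(a)-\varepsilon/10$. Take the supremum over reachable $a$. ∎

*Proof of Corollary 2.* By a union bound, the conclusions of Theorem 3 hold for all runs with probability at least $1-\delta$. Let $a$ lie in the stated component, and join it to $a_0$ by a path $\gamma$ in $\{f>h\}$.

For small $s>0$, the path $a_0+(1-s)(\gamma-a_0)$ lies in the interior of $\mathcal A$ and in $\{f>h\}$. By compactness and continuity, its endpoint $a_s$ is reachable in all sufficiently late runs. Also $\|f\|_{\mathcal A}\le2^j$ eventually. Hence $\liminf_jf(\hat a_j)\ge f(a_s)$. Let $s\to0$. ∎

*Proof of Corollary 3.* Only Lemma 2 needs a replacement. By compactness, there is $b'\in(0,b]$ such that $k(a+tv,x)$ is holomorphic on a neighborhood of $|t|\le b'$ and analytic in its parameters, for all $a,x\in\mathcal A$ with $|a-x|\ge b$ and all $|v|=1$.

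Normalize $(\alpha,\zeta)\in\mathbb R^N\times\mathbb C$ to unit length. The equation
$$\sum_s\alpha_sk(a+tv,x_s)=\zeta,\qquad|t|\le b'/4,$$
defines a compact semianalytic set in $t$ and all the parameters. The fibers of such a set under a coordinate projection have a uniformly bounded number of connected components (Gabrielov, 1968; van den Dries, 1986).

So, for some finite $Z$, every nonconstant $G$ takes each value at no more than $Z$ points of this disc. It has only finitely many critical values there, so multiplicities do not affect the average over $\phi$ in the proof of Theorem 1. That theorem therefore holds for segments of length at most $b'/20$. Take $K=\lceil20m\rho/b'\rceil$ and repeat the remaining proofs. ∎

### A.4 Proof of Theorem 4

We write $\mathbb B(z,r)$ for the closed Euclidean ball.

**Lemma 4 (Narrow bumps).** *There is $C_0\ge1$ such that, for each $r\in(0,1/C_0]$, some $N_0$-term expansion $\psi_r$ on $\mathbb R^n$ with centers in $\mathbb B(0,C_0r)$ satisfies*
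$$\psi_r\ge1\text{ on }\mathbb B(0,r),\qquad|\psi_r(x)|\le C_0\min\{1,(r/|x|)^{2n}\},\qquad\|\psi_r\|_k\ge r^{-\nu}/C_0.$$

*Proof.* By rescaling space, assume $\lambda=1$. Let $p=\lceil\nu\rceil+n$. For $s\in(0,1]$, set
$$\chi_s(x)=s^{-2\nu}\sum_{j=-p}^p(-1)^j\binom{2p}{p+j}\kappa(|x-jse_1|).$$
The spectral representation of the kernel gives
$$\chi_s(x)=c\int_{\mathbb R^n}\frac{(2\sin(\xi_1/2))^{2p}}{(s^2+|\xi|^2)^{\nu+n/2}}\cos(\xi\cdot x/s)\,d\xi.$$

The nonnegative weight in this integral lies between its values at $s=1$ and $s=0$, and both are integrable. Hence $|\chi_s|\le C$ and $\chi_s(0)\ge2c_1$ for some $c_1>0$. By dominated convergence, there is $c_2>0$ such that $\chi_s\ge c_1$ on $|x|\le c_2s$, uniformly in $s$. The same representation gives
$$\|\chi_s\|_k^2=cs^{-2\nu}\int\frac{(2\sin(\xi_1/2))^{4p}}{(s^2+|\xi|^2)^{\nu+n/2}}\,d\xi\ge cs^{-2\nu}.$$

For the decay, use $\kappa(|x|)=2^{\nu-1}\int_0^\infty w^{\nu-1}e^{-w-|x|^2/(4w)}\,dw$. Differentiating gives
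$$|\partial_1^{2p}\kappa(|x|)|\le C\int_0^\infty w^{\nu-p-1}e^{-|x|^2/(8w)}\,dw\le C|x|^{2\nu-2p}.$$
Since $\chi_s$ is a scaled finite difference of order $2p$, we get $|\chi_s(x)|\le C(s/|x|)^{2p-2\nu}\le C(s/|x|)^{2n}$ for $|x|\ge2ps$. Take $\psi_r=\chi_{r/c_2}/c_1$. ∎

*Proof of Theorem 4.* Set $H=3C_0+1$ and $\mathcal Z=[1/2,3/4]^n$. Let $f_0\in\Sigma_{N_0}$ satisfy $|f_0|\le3C_0\varepsilon$, so that $f_0\ge h+\varepsilon$. We choose $f_0$ in Step 3. Write $\mathbb P_0$ for the law of a run on $f_0$.

For $z\in\mathcal Z$, define the *pit*
$$f_{z,r}=f_0-2H\varepsilon\,\psi_r(\cdot-z).$$
There is a constant $r_*\le1/16$ such that, for all $r\le r_*$, this function lies in $\Sigma_N$, is bounded by $C\varepsilon$, and is safe on $S_0$. It is unsafe on $\mathbb B(z,r)$.

**Step 1: blind visits are rare.** Put
$$q=\log(1/\delta)>1,\qquad\Theta=\frac{\sigma^2}{(2HC_0\varepsilon)^2q},\qquad\omega_r(x)=\min\{1,(r/|x|)^{4n}\}.$$
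Call $z$ *$r$-blind* if some experiment $a_t\in\mathbb B(z,r)$ has $\sum_{s<t}\omega_r(a_s-z)\le\Theta$. Denote this event by $E$, and let $\mathbb P_1$ be the law under $f_{z,r}$. Safety gives $\mathbb P_1(E)\le\delta$.

Stop the run just before its first observation in $\mathbb B(z,r)$, or at its end if there is none. The event $E$ is determined by then. Let $\mathcal L=d\mathbb P_0/d\mathbb P_1$ be the likelihood ratio at that time. Let $Y=\sigma^{-2}\sum_s(f_0-f_{z,r})^2(a_s)$, summed over the observations made so far.

On $E$, we have $Y\le1/q$. Under $\mathbb P_1$, the variable $\mathcal L^qe^{-q(q-1)Y/2}$ is a stopped exponential martingale with mean one. Hölder's inequality gives
$$\mathbb P_0(E)\le\mathbb P_1(E)^{1-1/q}\big(\mathbb E_1[\mathcal L^q\mathbf 1_E]\big)^{1/q}\le\delta^{1-1/q}e^{1/2}<5\delta.\tag{9}$$

**Step 2: entering many balls is expensive.** Let $\mathbb B(z_i,2R)\subset\mathcal Z$, $i=1,\dots,J$, be disjoint, with $R\le r_*$. Ball $i$ is *entered* if some experiment lies in $\mathbb B(z_i,R/2)$. We claim that
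$$\mathbb E_0[\text{number of entered balls}]\ge J/2\quad\Longrightarrow\quad T\ge c\,\Theta J\delta^{-1/(n-1)}.\tag{10}$$

Fix $r_0\le R/4$. For each ball, define the depth of an experiment $a$ as $(R-|a-z_i|)_+$. Scan the experiments in order. *Mark* one whenever its depth exceeds that of the last marked one by at least $r_0$, starting from depth zero. Call this excess its *gain*.

The gains in an entered ball sum to at least $R/2-r_0\ge R/4$. Depth is 1-Lipschitz. A marked experiment with gain $\Delta$ therefore has distance at least $\Delta$ from all earlier marks for that ball, and distance at least $\Delta-r_0$ from all earlier experiments.

For $j\ge0$ with $2^jr_0\le R$, let $\mathsf n_j$ count the marks, over all balls, with gain in $[2^jr_0,2^{j+1}r_0)$. Set $s_j=2^{3j/4}r_0/4$. The balls of radius $s_j$ around these marks are disjoint and lie in $\bigcup_i\mathbb B(z_i,2R)$. We split their union into two parts.

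- By (9) and Fubini's theorem, its $s_j$-blind points have expected volume at most $C\delta JR^n$.
- Any other point $z$, lying near a mark $a_t$, satisfies $\sum_{s<t}\omega_{s_j}(a_s-z)>\Theta$. For $j\ge1$, all these earlier experiments have
$$|a_s-z|\ge2^jr_0-r_0-s_j\ge2^jr_0/4=2^{j/4}s_j.$$
By Markov's inequality for Lebesgue measure, such points have volume at most
$$\frac T\Theta\int_{|x|\ge2^{j/4}s_j}\omega_{s_j}(x)\,dx\le C\frac T\Theta s_j^n2^{-3nj/4}.$$
For $j=0$, the same final bound follows by integrating over $\mathbb R^n$.

Dividing by the volume of a ball of radius $s_j$ gives
$$\mathbb E_0\mathsf n_j\le C2^{-3nj/4}\big(\delta JR^nr_0^{-n}+T/\Theta\big).$$
Since $3n/4>1$, summing the gains gives
$$\frac{JR}8\le\sum_j2^{j+1}r_0\,\mathbb E_0\mathsf n_j\le C_2\big(\delta JR^nr_0^{1-n}+Tr_0/\Theta\big)$$
for a constant $C_2$. Choose $r_0=R(16C_2\delta)^{1/(n-1)}$, which is at most $R/4$ for small $\delta$. The first term on the right then equals $JR/16$, and (10) follows.

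**Step 3: optimality forces entry.** For the class $\mathcal F_{N,\varepsilon}$, take $f_0=0$ and $r=\sqrt n\rho$. Let $R=Cr$, with $C$ so large that $3C_0(4r/R)^{2n}\le1/20$. For small $\rho$, there are $J\ge c\rho^{-n}$ balls as in Step 2.

Let $f_i$ be $3\varepsilon\psi_r(\cdot-z_i)$ times a continuous cutoff with values in $[0,1]$. The cutoff equals one on $\mathbb B(z_i,R/4)$ and zero outside $\mathbb B(z_i,R/2)$. Then $f_i\in\mathcal F_{N,\varepsilon}$ and $f_i\ge h+\varepsilon$ everywhere. Its benchmark is at least $3\varepsilon$.

A successful run on $f_i$ returns a sampled point of value at least $2\varepsilon$, so it enters ball $i$. Until that entry, the runs on $f_i$ and $f_0$ have the same law. Each ball is therefore entered with $\mathbb P_0$-probability at least $1-\delta\ge1/2$. Now (10) gives the first bound.

For the class $\Sigma_N$, take $J=1$ and $R=r_*$, with $z_1$ the center of $\mathcal Z$. Choose a sufficiently small constant $r$ with $3C_0(2r/R)^{2n}<2$, and set $f_0=3\varepsilon\psi_r(\cdot-z_1)$. For $\rho\le r/\sqrt n$, the benchmark is at least $3\varepsilon$, whereas $f_0<2\varepsilon$ outside $\mathbb B(z_1,R/2)$. Success on $f_0$ forces entry, and (10) gives the second bound. ∎

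### A.5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Write $\nu=p+\frac12$. The kernel is a multiple of the integrable fundamental solution of $(\partial^2-\lambda^2)^{p+1}$. We build a cliff from an exponential B-spline. For $w>0$, let
$$E(t)=e^{-\lambda t}\mathbf 1_{t\ge0},\qquad E_\pm(t)=e^{\pm\lambda t}\mathbf 1_{0\le t\le w},\qquad\varphi=E*E_+^{*(p+1)}*E_-^{*p}.$$

The distribution $(\partial+\lambda)E$ is a point mass at $0$. Each $(\partial\mp\lambda)E_\pm$ is a combination of point masses at $0$ and $w$. Hence $(\partial^2-\lambda^2)^{p+1}\varphi$ is a combination of point masses at $0,w,\dots,(2p+1)w$. Since $\varphi$ is integrable, it is an expansion with $2p+2=2\nu+1$ terms.

The function $\varphi$ vanishes for $t\le0$. After a positive normalization, it equals $e^{-\lambda t}$ for $t\ge(2p+1)w$.

Given $f$ as in the theorem, put $\tilde f=f-A\varphi(\cdot-s)$ with $Ae^{-\lambda}>\|f\|_{\mathcal A}+|h|$. For small $w$, this function lies in $\Sigma_N$, equals $f$ on $S_0$, and is unsafe on $[s+(2p+1)w,1]$. The first experiment outside $S_0$ has the same law under $f$ and $\tilde f$. It therefore falls in that interval with probability at most $\delta$. Let $w\downarrow0$. ∎

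*Proof of Theorem 6.* Let $z$ be the center of $\mathcal A_c$, and set $f_r=f+r^{\nu/2}\psi_r(\cdot-z)$. For small $r$, the new centers lie in $\mathcal A_c$. Thus $f_r\in\Sigma_N$, and restriction to $\mathcal A_c$ preserves the norm of the bump. Lemma 4 gives
$$\|f_r-f\|_{\mathcal A}\to0,\qquad\|f_r|_{\mathcal A_c}\|_k\to\infty\qquad(r\to0).$$

For fixed $T$, the laws of the first $T$ experiments under $f_r$ converge in total variation to those under $f$, by Pinsker's inequality. Hence, for all finite $T$ and $B_0$,
$$\mathbb P_f(\text{the procedure stops within }T\text{ experiments and }\hat B\le B_0)\le\delta.$$
Letting $T,B_0\to\infty$ gives $\mathbb P_f(\hat B<\infty)\le\delta$. ∎
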